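# Bootstrap Testing for Functional Linear Models without Independent Errors: How Many Principal Components Can Be Used?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-type bootstrap test of Lin and Lin (2021) for a zero slope is designed to use all $n$ empirical principal components. Its theory assumes that the error is independent of the predictor. We determine how many components the test can use when the error is only uncorrelated with the predictor. For sub-Gaussian data with eigenvalues of order $j^{-\alpha}$ and standardization exponent $\tau\in[0,1)$, the test with $p$ components keeps its level if and only if
$$p^{1-\alpha(1-\tau)/2}\log(en/p)=o(\sqrt n).$$
In particular, all components may be used exactly when $\tau<1-1/\alpha$. From that value on, the test can reject with probability tending to one on two groups that have the same mean and the same covariance. If the error has conditional mean zero, the restriction applies to the components of the response and disappears for those of the predictor. When the number of restricted components is comparable to $n$, sufficiency is proved with a floor on the variance estimates, which acts only on $t$-ratios exceeding $\sqrt n$.

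## 1 Introduction

Principal components are the usual means of reducing functional data to finitely many scores; see Hsing and Eubank (2015). We consider their use in the functional linear model
$$Y-\mathbb EY=\beta(X-\mathbb EX)+Z,\tag{1}$$
where $X$ and $Y$ take values in separable Hilbert spaces $\mathcal X$ and $\mathcal Y$, and the error $Z$ is centered. The problem is to test
$$\mathrm H_0:\beta=0\quad\text{against}\quad \mathrm H_a:\beta\ne0.$$

For scalar responses, Hilgert et al. (2013) and Lei (2014) constructed tests with a growing number of empirical components. For functional responses, Kokoszka et al. (2008) gave a chi-squared test. Lin and Lin (2021) bootstrapped the maximum of partially standardized cross-covariances of the scores, building on Lopes et al. (2020) and Lin et al. (2023). They concluded that testing can use all $n$ empirical components, whereas estimation can use at most about $\sqrt n$.

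That conclusion was reached with $Z$ independent of $X$. Yet the bootstrap estimates the full covariance matrix of the products of scores, which is the standard protection against heteroscedasticity. One may therefore ask whether the $\sqrt n$ barrier stays away when independence is dropped.

Existing work does not answer this. Patilea et al. (2012) observed size distortions of the chi-squared test under heteroscedasticity, and Yeon et al. (2024) developed bootstrap inference for heteroscedastic scalar responses. For comparing mean functions, Fremdt et al. (2014) and Xu et al. (2025) gave sufficient conditions on a growing number of projections. We know of no necessary and sufficient condition for the test considered here.

In this paper we give one, including its logarithmic factor. First, for uncorrelated errors, the admissible number of components decreases from $n$ to nearly $\sqrt n$ as the standardization exponent moves from $1-1/\alpha$ towards $1$. So the barrier familiar from estimation returns, and partial standardization is what holds it off. Second, for conditionally centered errors, the same condition applies to the response alone. Thus scalar-on-function regression tolerates all components and every exponent, while even a two-sample comparison of curves does not.

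The analysis must handle empirical components that estimate no population component consistently. We show that each still lies in a deterministic ellipsoid of small effective dimension, and we control the statistic uniformly over that ellipsoid. The weighting of the perturbation comes from Mas and Ruymgaart (2015), Wahl (2019) and Jirak and Wahl (2023). The last of these identifies $j\log j=o(\sqrt n)$ as the range of first-order expansions under polynomial decay. We use the weighting for indices up to a multiple of $n$. The bias behind our counterexample is analogous to the third-moment bias caused by an estimated weight matrix in the generalized method of moments (Newey and Smith, 2004).

Section 2 describes the test and Section 3 states the results. Section 4 presents the counterexample and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

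Let $d_1,d_2\le\infty$ be the dimensions of $\mathcal X$ and $\mathcal Y$. The covariance operators $C_X$ and $C_Y$ have eigenpairs $(\lambda_j,\phi_j)$ and $(\rho_k,\psi_k)$, with positive eigenvalues and complete eigenbases. Assume that $Z$ is uncorrelated with $X$. Then $\mathrm H_0$ says that the cross-covariance of $X$ and $Y$ vanishes.

Given i.i.d. observations $(X_i,Y_i)$, $i\le n$, let $\hat C_X$ and $\hat C_Y$ be the centered sample covariance operators, with divisor $n$. Denote their eigenpairs by $(\hat\lambda_j,\hat\phi_j)$ and $(\hat\rho_k,\hat\psi_k)$. Choose deterministic numbers $p_r=p_r(n)\le n\wedge d_r$, $r=1,2$, and put
$$V_{ijk}=\langle X_i-\bar X,\hat\phi_j\rangle\langle Y_i-\bar Y,\hat\psi_k\rangle,\qquad j\le p_1,\ k\le p_2.$$
Write $\bar V_{jk}$ for the sample means, $\hat\Sigma$ for the sample covariance matrix, and $\hat\sigma_{jk}^2$ for its diagonal entries.

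Fix $\tau\in[0,1)$ and a level $\varrho\in(0,1)$. Given the data, draw $S^\star\sim N(0,\hat\Sigma)$, and let $q^\star$ be the $1-\varrho/2$ quantile of $\max_{j,k}S^\star_{jk}/\hat\sigma_{jk}^\tau$. With the convention $0/0=0$, define
$$T^\circ_{jk}=\frac{\sqrt n\,\bar V_{jk}}{\hat\sigma_{jk}^\tau},\qquad T_{jk}=\frac{\sqrt n\,\bar V_{jk}}{(\hat\sigma_{jk}\vee|\bar V_{jk}|)^\tau}.$$
The *original test* rejects when $\max|T^\circ_{jk}|>q^\star$. By symmetry of $S^\star$, this is the test of Lin and Lin (2021). The *guarded test* rejects when $\max|T_{jk}|>q^\star$. We always have $|T_{jk}|\le|T^\circ_{jk}|$, with equality unless the $t$-ratio $\sqrt n|\bar V_{jk}|/\hat\sigma_{jk}$ exceeds $\sqrt n$.

A heuristic, not used in the proofs, explains why independence matters. Let $\xi_j$ and $\zeta_k$ be the standardized population scores. Expanding $\hat\psi_k$ to first order adds to the mean of $\sqrt n\,\bar V_{jk}$ the term
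$$\sqrt{\frac{\lambda_j\rho_k}{n}}\ \sum_{l\ne k}\frac{\rho_l}{\rho_k-\rho_l}\,\mathbb E(\xi_j\zeta_k\zeta_l^2).\tag{2}$$
This vanishes under independence. Otherwise the sum can be of order $k\log k$, and the bootstrap does not reproduce it.

## 3 Theory

Both tests are translation invariant, so we take $\mathbb EX=0$ and $\mathbb EY=0$. Fix $\alpha_1,\alpha_2>1$, and set
$$s_r=\frac{\alpha_r(1-\tau)}2,\qquad \gamma=\frac{\min(s_1,s_2,1)}2,\qquad \delta_{n,r}(p)=\frac{p^{1-s_r}\log(en/p)}{\sqrt n}.$$
Positive constants $c,C$ depend only on $K,\alpha_1,\alpha_2,\tau$, where $K\ge1$ is the constant in the following assumptions.

**Assumption 3.1 (Tail behavior).** For all $f$, $\mathbb E e^{\langle X,f\rangle}\le e^{K\langle f,C_Xf\rangle}$. The same holds for $Y$.

**Assumption 3.2 (Structure).**

(i) $K^{-1}j^{-\alpha_1}\le\lambda_j\le Kj^{-\alpha_1}$ for $j\le d_1$, and $\lambda_j-\lambda_{j+1}\ge K^{-1}j^{-\alpha_1-1}$ for $j<d_1$. The same holds for $\rho_k$ with $\alpha_2$ and $d_2$.

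(ii) $\mathbb E\{\langle X,f\rangle^2\langle Y,g\rangle^2\}\ge K^{-1}\langle f,C_Xf\rangle\langle g,C_Yg\rangle$ for all $f,g$.

The spacing condition is that of Hall and Horowitz (2007). Part (ii) keeps the variances of products from degenerating. Let $\mathcal P_K$ be the class of laws that satisfy these assumptions and have zero cross-covariance.

**Assumption 3.3 (Conditional centering).** Almost surely, for all $g$,
$$\mathbb E\{e^{\langle Y,g\rangle}\mid X\}\le e^{K\langle g,C_Yg\rangle},\qquad \mathbb E\{\langle Y,g\rangle^2\mid X\}\ge K^{-1}\langle g,C_Yg\rangle.$$

This implies $\mathbb E(Y\mid X)=0$ and permits bounded heteroscedasticity. Let $\mathcal Q_K\subset\mathcal P_K$ consist of the laws that also satisfy it.

The first proposition locates an empirical component without requiring its consistency.

**Proposition 3.4.** For $u\in(0,1]$ put $\eta=u\lambda_j$ and
$$D=|C_X-\lambda_jI|+\eta I,\qquad W=u^{1/2}D^{-1/2}X,\qquad \vartheta=\|D^{-1/2}(\hat C_X-C_X)D^{-1/2}\|.$$

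1. We have $\|C_W\|\le1$ and $\vartheta=u^{-1}\|\hat C_W-C_W\|$. Under Assumption 3.2(i), $\operatorname{tr}C_W\le C\{1+ju\log(e/u)\}$.
2. If $\vartheta\le1/2$, then $|\hat\lambda_j-\lambda_j|\le\vartheta\eta$. Moreover, there is a random $f$ such that
$$\|f\|\le3,\qquad|\langle f,C_Wf\rangle-1|\le9u,\qquad\langle X_i,\hat\phi_j\rangle=\lambda_j^{1/2}\langle W_i,f\rangle\ \text{ for all }i.$$

It leads to a bound on the high-order coordinates of the statistic.

**Proposition 3.5.** There are $\epsilon>0$ and numbers $\pi_J\to0$, depending only on $K,\alpha_1,\alpha_2,\tau$, with the following property. For each $J$, the statements below hold with probability at least $1-\pi_J-o(1)$, uniformly over the class concerned.

1. Under $\mathcal P_K$, for all $j,k\le\epsilon n$ with $j\vee k>J$,
$$|T^\circ_{jk}|\le C\{(jk)^{-\gamma}+\delta_{n,1}(j)+\delta_{n,2}(k)\}.$$
2. Under $\mathcal Q_K$, the term $\delta_{n,1}(j)$ can be omitted. In addition, $|T_{jk}^\circ|\le o(1)\{1+\delta_{n,2}(k)\}$ uniformly over $j>\epsilon n$ and $k\le\epsilon n$.

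Let $\mathrm{SIZE}_n(\mathcal C)$ be the supremum of the rejection probability over a class $\mathcal C$. Our main results are the following.

**Theorem 3.6 (Uncorrelated errors).**

1. If $\delta_{n,1}(p_1)\to0$ and $\delta_{n,2}(p_2)\to0$, then the guarded test satisfies $\limsup_n\mathrm{SIZE}_n(\mathcal P_K)\le\varrho$ for every $K$. So does the original test, provided that $p_1\vee p_2\le\epsilon n$.
2. If either sequence does not tend to zero, then both tests have $\limsup_n\mathrm{SIZE}_n(\mathcal P_K)=1$ for some $K$.

**Theorem 3.7 (Conditionally centered errors).** Let $p_1\le n\wedge d_1$ be arbitrary.

1. If $\delta_{n,2}(p_2)\to0$, then the guarded test satisfies $\limsup_n\mathrm{SIZE}_n(\mathcal Q_K)\le\varrho$ for every $K$. So does the original test, provided that $p_2\le\epsilon n$.
2. Otherwise, both tests have $\limsup_n\mathrm{SIZE}_n(\mathcal Q_K)=1$ for some $K$.

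For a variable with decay exponent $\alpha$, the condition reads as follows.

| Standardization exponent | Admissible number of components |
|---|---|
| $\tau<1-1/\alpha$ | every $p\le n$ |
| $\tau=1-1/\alpha$ | $p=o(n)$ |
| $\tau>1-1/\alpha$ | $p=o\big((n/\log^2n)^{1/\{2-\alpha(1-\tau)\}}\big)$ |

For example, the Brownian decay $\alpha=2$ has critical exponent $1/2$. At $\tau=3/4$ it admits exactly $p=o(n^{2/3}\log^{-4/3}n)$.

**Corollary 3.8 (All components).** Let $p_r=n\wedge d_r$.

1. The guarded test is asymptotically of level $\varrho$ over every $\mathcal P_K$ if and only if $\tau<1-1/\alpha_r$ for each $r$ with $d_r=\infty$.
2. If $d_2<\infty$, the original test is asymptotically of level $\varrho$ over every $\mathcal Q_K$, for every $\tau<1$.
3. If $d_2=\infty$ and $\tau\ge1-1/\alpha_2$, there is a fixed law in some $\mathcal Q_K$, with $\operatorname{Cov}(Y\mid X)$ constant, under which both tests reject with probability tending to one.

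**Remark 1.** These results do not contradict Lin and Lin (2021), who assume independence. Their approximations are uniform over a class of deterministic bases that contains the empirical bases with high probability. Part 3 shows that taking the bases from the same sample can matter, even for bounded data whose score products have exactly the covariance they would have under independence.

## 4 A Two-Sample Example

Let $d_2=\infty$ and write $\alpha=\alpha_2$. Fix an integer $m_0\ge1$. For $m\ge m_0$ put $a_m=4^m$ and choose a width $w_m\in[1,a_m/4]$. Define
$$\mathcal N=\{l\ge a_{m_0}/2\}\setminus\bigcup_m\{l:0<|l-a_m|<w_m\},\qquad B_m=\{l\in\mathcal N:0<|l-a_m|\le a_m/2\}.$$
The sets $B_m\cup\{a_m\}$ are disjoint.

Let all $\xi_j$ and $z_l$ be independent random signs, and write $x=\xi_1$. Set
$$\zeta_l=z_l\Big\{1+\tfrac12\operatorname{sgn}(l-a_m)\,x\,z_{a_m}\Big\}^{1/2}\quad\text{for }l\in B_m,$$
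and $\zeta_l=z_l$ for all other $l\in\mathcal N$. With an orthonormal basis $(e_l)_{l\in\mathcal N}$ of $\mathcal Y$, let
$$X=\sum_{j\le d_1}j^{-\alpha_1/2}\xi_j\phi_j,\qquad Y=\sum_{l\in\mathcal N}l^{-\alpha/2}\zeta_le_l.\tag{3}$$

Given $X$, the $\zeta_l$ have mean zero and identity covariance. Conditioning also on the $z_{a_m}$ shows that $\mathbb E\{e^{\langle Y,g\rangle}\mid X\}\le e^{3\langle g,C_Yg\rangle/4}$. Since $\mathcal N$ contains all integers in $[5a_m/4,3a_m]$, the rank of $l$ in $\mathcal N$ lies between $c_{m_0}l$ and $l$. Deleting eigenvalues only widens gaps. Hence (3) belongs to $\mathcal Q_K$ for a $K$ that does not depend on the widths.

When $d_1=1$, this is a comparison of two groups with equal means and equal covariances. The groups differ in third moments, and the signs are chosen so that the terms of (2) add up.

**Proposition 4.1.** There are $\theta_0\in(0,1)$ and $c>0$, depending only on $\alpha_1,\alpha_2,\tau$, such that the following holds. Let $m$ and the widths depend on $n$, and put $a=a_m$, $w=w_m$ and $\Lambda=\log(a/w)$. Suppose that
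$$a\le p_2,\qquad w\to\infty,\qquad\theta^2:=\frac{a^2\Lambda}{nw}\le\theta_0^2.$$
Then, under (3),
$$\max_{j,k}|T_{jk}|\ge c\,\frac{a^{1-s_2}\Lambda}{\sqrt n}-o_P(1).$$
Moreover, $q^\star\le C'a_{m_0}^{-(\alpha-1)(1-\tau)/2}$ surely, where $C'$ depends only on $\alpha_1,\alpha_2,\tau,\varrho$.

The false discovery occurs at the empirical counterpart of $e_a$, although the true score $\zeta_a$ is independent of $X$.

## 5 Concluding Remarks

Without independent errors, the number of components and the standardization exponent must be chosen together. For the guarded test, any fixed $\tau<1-1/\alpha$ removes the need to select the number of components. No larger exponent does.

Two points remain open. We have not proved that the guard can be removed when the restricted number of components exceeds $\epsilon n$; the negative results hold with or without it. We also treat only a fixed $\tau$, so a data-driven exponent needs a separate analysis.

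## Supplementary Material

### S1 Two lemmas

We use Theorem 9 of Koltchinskii and Lounici (2017). It concerns a centered sub-Gaussian element of a Hilbert space with covariance $\Gamma$ and $r=\operatorname{tr}\Gamma/\|\Gamma\|$. For $t\ge1$, with probability at least $1-e^{-t}$, the sample second-moment operator is within
$$C\|\Gamma\|\max\{\sqrt{r/n},\,r/n,\,\sqrt{t/n},\,t/n\}$$
of $\Gamma$ in operator norm. Here $C$ depends only on the sub-Gaussian constant.

**Lemma S1.** Let $W$ be centered and sub-Gaussian, with $\|C_W\|\le1$ and $\operatorname{tr}C_W\le Ct$, where $1\le t\le n$. With probability at least $1-e^{-t}$,
$$\|\hat C_W-C_W\|+\|\bar W\|\le C\sqrt{t/n}.$$

*Proof.* Apply the cited theorem to $z(W,1)$, where $z$ is an independent random sign. Its covariance is $C_W\oplus1$. The blocks of its sample second-moment operator include $n^{-1}\sum W_i\otimes W_i$ and $\bar W$. Finally, $\|\bar W\|^2\le Ct/n\le C\sqrt{t/n}$. ∎

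The next lemma is a version of the small-ball method of Mendelson (2015).

**Lemma S2.** Let $(U_i,U_i')$, $i\le N$, be independent, with $\mathbb E\|U_i\|^2+\mathbb E\|U_i'\|^2\le r$. Let $\mathcal A$ be a set of pairs $(f,g)$ with norms at most 3, such that
$$\mathbb P\{|\langle U_i,f\rangle|\wedge|\langle U_i',g\rangle|\ge\kappa\}\ge\kappa\quad\text{for all }i\text{ and all }(f,g)\in\mathcal A.$$
If $N\ge C\kappa^{-4}r$, then with probability at least $1-e^{-\kappa^2N/8}$, every $(f,g)\in\mathcal A$ has at least $\kappa N/2$ indices with $|\langle U_i,f\rangle|\wedge|\langle U_i',g\rangle|\ge\kappa/2$.

*Proof.* Put $\chi(y)=1\wedge(2|y|/\kappa-1)_+$ and
$$h_i=\{\chi(\langle U_i,f\rangle)+\chi(\langle U_i',g\rangle)-1\}_+.$$
Then $\mathbb Eh_i\ge\kappa$, and $h_i$ is at most the indicator that $i$ is an index of the required kind. Symmetrization and two uses of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
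$$\mathbb E\sup_{\mathcal A}\Big|\frac1N\sum_i(h_i-\mathbb Eh_i)\Big|\le C\kappa^{-1}\sqrt{r/N}\le\kappa/4.$$
By the bounded differences inequality, the supremum exceeds $\kappa/2$ with probability at most $e^{-\kappa^2N/8}$. ∎

### S2 Proof of Proposition 3.4

The eigenvalues of $C_W$ are $u\lambda_l/(|\lambda_l-\lambda_j|+u\lambda_j)\le1$, and the formula for $\vartheta$ is immediate. Summing the gaps in Assumption 3.2(i) gives
$$|\lambda_l-\lambda_j|\ge\begin{cases}c\lambda_l,&l\le j/2,\\ c\lambda_j|l-j|/j,&j/2<l<2j,\\ c\lambda_j,&l\ge2j.\end{cases}$$
The first and third ranges contribute at most $Cju$ to the trace. The second contributes at most $1+C\sum_{i=1}^j u/(i/j+u)\le1+Cju\log(e/u)$. This proves part 1.

Put $E=\hat C_X-C_X$, so that $-\vartheta D\le E\le\vartheta D$. On the span of $\phi_1,\dots,\phi_j$, the quadratic form of $\hat C_X$ is at least $\lambda_j-\vartheta\eta$. On the orthogonal complement of $\phi_1,\dots,\phi_{j-1}$, it is at most $\lambda_j+\vartheta\eta$. The min-max principle gives the eigenvalue bound.

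Next, $(C_X-\lambda_j)\hat\phi_j=(\hat\lambda_j-\lambda_j)\hat\phi_j-E\hat\phi_j$ and $D\ge\eta I$. Therefore
$$\|D^{1/2}\hat\phi_j\|\le\eta^{1/2}+\|D^{-1/2}(C_X-\lambda_j)\hat\phi_j\|\le(1+\vartheta)\eta^{1/2}+\vartheta\|D^{1/2}\hat\phi_j\|.$$
Thus $f=\eta^{-1/2}D^{1/2}\hat\phi_j$ has norm at most 3, and it gives the stated representation of the scores. Finally,
$$|\langle f,C_Wf\rangle-1|=\lambda_j^{-1}|\langle\hat\phi_j,(C_X-\lambda_j)\hat\phi_j\rangle|\le\lambda_j^{-1}\langle\hat\phi_j,D\hat\phi_j\rangle\le9u.\qquad∎$$

### S3 Proof of Proposition 3.5

We choose large constants $L,L'$ first and a small $\epsilon$ afterwards. The constants $c,C,\kappa$ do not depend on $\epsilon$.

**Step 1: locating the components.** For $j\le\epsilon n$ put
$$u_j=\max\{j^{\gamma-1}/18,\ L(j/n)\log(en/j)\},\qquad r_j=1+ju_j\log(e/u_j).$$
For small $\epsilon$ we have $u_j\le1/18$. Also $\log(e/u_j)\le\log(en/j)$. Considering the two cases in the maximum gives
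$$j^\gamma/18\le r_j\le2j,\qquad\sqrt{r_j}\le C\{j^\gamma+jn^{-1/2}\log(en/j)\}.\tag{4}$$

Let $W^{(j)}$ be the variable of Proposition 3.4 with $u=u_j$. Apply Lemma S1 with $t_j=19ju_j\log(en/j)$, which lies in $[r_j,n]$. It gives
$$\vartheta\le Cu_j^{-1}\sqrt{t_j/n}\le C\sqrt{19/L}\le1/2.$$
The total probability of failure is at most $\sum_{j\le n}\exp\{-j^\gamma\log(en/j)\}$. This tends to zero by dominated convergence.

Define $\tilde W^{(k)}$ from $Y$ in the same way. With probability $1-o(1)$, for all $j,k\le\epsilon n$, we then have $\hat\lambda_j\le2\lambda_j$, $\hat\rho_k\le2\rho_k$ and
$$V_{ijk}=\sqrt{\lambda_j\rho_k}\,\big\langle W_i^{(j)}-\bar W^{(j)},f_j\big\rangle\big\langle\tilde W_i^{(k)}-\bar{\tilde W}^{(k)},g_k\big\rangle.\tag{5}$$
Here $(f_j,g_k)$ belongs to the deterministic set $\mathcal A_{jk}$ of pairs $(f,g)$ with norms at most 3 for which $\langle W^{(j)},f\rangle$ and $\langle\tilde W^{(k)},g\rangle$ have variances in $[1/2,3/2]$. We work on this event from now on.

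**Step 2: denominators.** Since $X$ and $Y$ are uncorrelated, the pair $(W^{(j)},\tilde W^{(k)})$ has block-diagonal covariance. By Cauchy–Schwarz it is sub-Gaussian with constant $2K$. Apply Lemma S1 with $t=4\epsilon n$. With probability $1-o(1)$, for all $j,k\le\epsilon n$, both sample means and the sample cross-covariance have norm at most $C\sqrt\epsilon$. In particular, $\bar V_{jk}^2\le C\epsilon\lambda_j\rho_k$.

For $(f,g)\in\mathcal A_{jk}$, the product $\langle W^{(j)},f\rangle\langle\tilde W^{(k)},g\rangle$ has second moment at least $1/(4K)$ and bounded fourth moment. By the Paley–Zygmund inequality, its absolute value exceeds $c$ with probability at least $c$. Both factors have sub-Gaussian tails, so the hypothesis of Lemma S2 holds with a constant $\kappa>0$.

That lemma applies with $N=n$, because $r_j+r_k\le4\epsilon n$. For small $\epsilon$, centering changes each factor in (5) by at most $\kappa/4$. Hence, with probability $1-o(1)$, simultaneously for all $j,k\le\epsilon n$,
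$$\hat\sigma_{jk}^2\ge\{(\kappa/2)(\kappa/4)^4-C\epsilon\}\lambda_j\rho_k\ge c\lambda_j\rho_k.\tag{6}$$

**Step 3: numerators under $\mathcal P_K$.** Apply Lemma S1 to the same pair with $t=r_j+r_k$. By (5),
$$\sqrt n|\bar V_{jk}|\le C\sqrt{\lambda_j\rho_k(r_j+r_k)},$$
except on an event of probability at most $e^{-(j^\gamma+k^\gamma)/18}$. The sum of these probabilities over $j\vee k>J$ tends to zero as $J\to\infty$. With (6), we obtain
$$|T^\circ_{jk}|\le Cj^{-s_1}k^{-s_2}(\sqrt{r_j}+\sqrt{r_k}).$$
Part 1 follows from (4) and $s_r\ge2\gamma$.

**Step 4: numerators under $\mathcal Q_K$.** Condition on $X_1,\dots,X_n$. For a fixed unit vector $v\in\mathbb R^n$, put $\Xi=\sum_iv_i\tilde W_i^{(k)}$. Then $\mathbb Ee^{\langle\Xi,g\rangle}\le e^{K\langle g,\Gamma g\rangle}$, where $\Gamma$ is the unconditional covariance of $\tilde W^{(k)}$.

As in Hsu et al. (2012), integrate this inequality over $g\sim N(0,I/(4K))$ in finite-dimensional subspaces and pass to the limit. This yields
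$$\mathbb Ee^{\|\Xi\|^2/(8K)}\le\det(I-\Gamma/2)^{-1/2}\le e^{Cr_k}.$$
Consequently,
$$\mathbb P\{\|\Xi\|>C\sqrt{r_k+t}\}\le e^{-t}.\tag{7}$$

Put $y_i=\langle X_i-\bar X,\hat\phi_j\rangle$. These numbers are fixed by the conditioning, sum to zero, and satisfy $\sum y_i^2=n\hat\lambda_j$. Use (7) with $v=y/\|y\|$ and $t=r_k+j^\gamma$. For $j,k\le\epsilon n$ it gives
$$\sqrt n|\bar V_{jk}|\le C\sqrt{\lambda_j\rho_k(r_k+j^\gamma)}.$$
The failure probabilities are summable as in Step 3. Together with (4) and (6), this proves the first claim of part 2.

**Step 5: the remaining components of $X$ under $\mathcal Q_K$.** Let $j>\epsilon n$ and $k\le\epsilon n$, and keep the conditioning. Put $N=\lceil L'(r_k+\log n)\rceil$, which is at most $3L'\epsilon n$ for large $n$. Write $V_{ijk}=\rho_k^{1/2}y_i\tilde y_i$, where $\tilde y_i$ is the last factor in (5).

We treat the largest weights separately, a device from Montgomery-Smith (1990). Order the indices by decreasing $|y_i|$ and cut them into consecutive blocks $I_1,I_2,\dots$ of size $N$. The last block may be incomplete. Put $A^2=\sum_{i\notin I_1}y_i^2$.

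By Assumption 3.3 and Paley–Zygmund, Lemma S2 applies conditionally to each complete block, with $U_i=U_i'=\tilde W^{(k)}_i$ and $f=g$. Lemma S1 gives $\|\bar{\tilde W}^{(k)}\|\le C\sqrt{N/n}\le\kappa/12$. Each complete block therefore has $\sum\tilde y_i^2\ge cN$, so
$$\sum_iy_i^2\tilde y_i^2\ge cN\sum_{I_m\text{ complete}}\min_{i\in I_m}y_i^2\ge cA^2.$$
By (7) with $t=N$ and the bound on the sample mean,
$$\Big|\sum_{i\notin I_1}y_i\tilde y_i\Big|\le C\sqrt N\,A.$$
For large $L'$, all these events hold simultaneously over $j$, $k$ and the blocks, with probability $1-o(1)$.

Apply Cauchy–Schwarz on $I_1$, and write $\tilde\sigma^2=n^{-1}\sum_iV_{ijk}^2$. The last two displays give $\sqrt n|\bar V_{jk}|\le C\sqrt N\,\tilde\sigma$. For small $\epsilon$, this implies $\hat\sigma_{jk}^2\ge\tilde\sigma^2/2$. Also,
$$\tilde\sigma^2\le\hat\rho_k\max_iy_i^2\le\hat\rho_k\,n\hat\lambda_{\lfloor\epsilon n\rfloor}=O(n^{1-\alpha_1})\rho_k.$$
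Thus
$$|T^\circ_{jk}|\le C\sqrt N\,\tilde\sigma^{1-\tau}=O\big(n^{-(\alpha_1-1)(1-\tau)/2}\big)\,k^{-s_2}\sqrt{r_k+\log n}.$$
Since $\alpha_1>1$, (4) finishes the proof. ∎

### S4 Proof of part 1 of Theorems 3.6 and 3.7

Consider any sequence of laws in the relevant class, and fix $J$.

**High-order coordinates.** For $j\le p$,
$$\delta_{n,r}(j)\le C\delta_{n,r}(p)+n^{-1/2}\log(en).$$
For $s_r<1$ this follows from boundedness of $t^{1-s_r}\log(e/t)$ on $(0,1]$, and for $s_r\ge1$ it is immediate. So the coordinates covered by Proposition 3.5 are all at most $CJ^{-\gamma}+o(1)$, with probability at least $1-\pi_J-o(1)$.

Any other coordinate with $j\vee k>J$ has an index above $\epsilon n$ on a side $r$ for which $\delta_{n,r}(p_r)\to0$ is assumed. If this happens for infinitely many $n$, then $s_r>1/2$. For such coordinates the guard and Step 1 give
$$|T_{jk}|\le\sqrt n|\bar V_{jk}|^{1-\tau}\le\sqrt n(\hat\lambda_j\hat\rho_k)^{(1-\tau)/2}=O(n^{1/2-s_r})=o(1).$$
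This is the only place where the guard is needed. No such coordinates exist under the provisos stated for the original test.

**Leading coordinates.** Pass to a subsequence on which each $p_r\wedge J$ is constant and the covariance matrix of the products $\langle X,\phi_j\rangle\langle Y,\psi_k\rangle$, $j\le p_1\wedge J$, $k\le p_2\wedge J$, converges. Its diagonal entries $\sigma_{jk}^2$ are bounded away from zero by Assumption 3.2.

The spectral gaps give $\|\hat\phi_j-\phi_j\|+\|\hat\psi_k-\psi_k\|=O_P(n^{-1/2})$, for suitable signs. The sample cross-covariance is $O_P(n^{-1/2})$, and $n^{-1}\sum\|X_i-\bar X\|^2\|Y_i-\bar Y\|^2=O_P(1)$. Estimating the means and the bases therefore changes $\sqrt n\,\bar V_{jk}$ and the leading block of $\hat\Sigma$ by $o_P(1)$.

By Lyapunov's theorem, $\max_{j,k\le J}|T^\circ_{jk}|$ converges in law to $G_J=\max|G_{jk}|/\sigma_{jk}^\tau$, where $G$ is centered Gaussian with the limiting covariance. By the law of large numbers for $\hat\Sigma$, the conditional law of $\max_{j,k\le J}|S^\star_{jk}|/\hat\sigma_{jk}^\tau$ converges in probability to the same limit. Neither maximum depends on the signs of the eigenvectors.

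The distribution function of $G_J$ is continuous and strictly increasing on $(0,\infty)$. Hence the bootstrap $1-\varrho$ quantile $q_J^\star$ of the leading two-sided maximum converges in probability to the corresponding quantile $q_J$ of $G_J$. The coordinate $(1,1)$ shows that $q_J\ge q_0>0$, with $q_0$ independent of $J$.

**Conclusion.** By symmetry of $S^\star$, the two-sided bootstrap maximum over all coordinates exceeds $q^\star$ with conditional probability at most $\varrho$. Thus $q^\star\ge q_J^\star$. Once $CJ^{-\gamma}<q_0/2$, the upper limit of the rejection probability is at most $\varrho+\pi_J$. Let $J\to\infty$. ∎

### S5 Proof of Proposition 4.1

In this section $c,C$ depend only on $\alpha_1,\alpha_2,\tau$. Put $\mu=a^{-\alpha}$, $u=w/a$ and $\eta=u\mu$. Let $k\le a$ be the rank of $a$ in $\mathcal N$, so that $\rho_k=\mu$.

**Step 1: the empirical component.** Apply Proposition 3.4 to $Y$ at the index $k$. The eigenvalues of $C_Y$ form a subsequence of $(l^{-\alpha})_{l\ge1}$. The trace bound for that full sequence at index $a$ therefore gives $\operatorname{tr}C_W\le Cw\Lambda$. Use Lemma S1 with $t=w\Lambda=n\theta^2u^2$, which tends to infinity. With probability tending to one,
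$$\vartheta\le C\theta,\qquad|\hat\rho_k-\mu|\le C\theta\eta.$$

Let $\Pi$ be the projection onto $e_a^\perp$. On this subspace put $H=C_Y-\mu I$ and $R=\operatorname{sgn}H$. Because the neighbours of $a$ were deleted, $c\eta I\le|H|\le D\le C|H|$ there. Consequently,
$$\Pi(\hat C_Y-\hat\rho_kI)\Pi=|H|^{1/2}(R+F)|H|^{1/2},\qquad\|F\|\le C\theta.$$
For small $\theta_0$ this operator is invertible, and $\|(R+F)^{-1}-R\|\le C\theta$.

Define
$$U=|H|^{-1/2}\Pi Y,\qquad g=\frac1n\sum_i(x_i-\bar x)U_i,\qquad h=\frac1n\sum_i(\zeta_{ia}-\bar\zeta_a)U_i.$$
Then $\Pi\hat C_Ye_a=\mu^{1/2}|H|^{1/2}h$. Projecting the eigenvalue equation by $\Pi$ gives
$$\hat\psi_k=\omega(e_a+v),\qquad v=-\mu^{1/2}|H|^{-1/2}(R+F)^{-1}h,\qquad|\omega|=(1+\|v\|^2)^{-1/2}.\tag{8}$$

**Step 2: three quadratic statistics.** The eigenvalues of $C_U$ are $b_l=l^{-\alpha}/|l^{-\alpha}-\mu|$. Let $b=\sum_lb_l$. Comparison with $C_W$ gives $b\le Ca\Lambda$ and $\max b_l\le C/u$. On $B_m$ we have $b_l\asymp a/|l-a|$, so $\sum_{l\in B_m}b_l\ge ca\Lambda$. It follows that
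$$b\asymp a\Lambda,\qquad\sum_lb_l^2\le\frac{Cb^2}{w\Lambda}=o(b^2).$$

Let $y,y'\in\{x,\zeta_a\}$ and $A\in\{I,R\}$. We have $\mathbb E(yU)=0$, $|y|=|y'|=1$ and $\|U\|^2\le3b/2$. Consider
$$\Big\langle\frac1n\sum_iy_iU_i,\ A\,\frac1n\sum_iy_i'U_i\Big\rangle.$$
Its mean is $n^{-1}\mathbb E\{yy'\langle U,AU\rangle\}$. Its diagonal part has variance at most $Cb^2/n^3$. Its off-diagonal part is degenerate and has variance at most $2n^{-2}\sum b_l^2$. Thus it equals its mean up to $o_P(b/n)$. Centering changes each of the two averages by $O_P(\sqrt b/n)$ in norm, which is negligible.

By construction, $\mathbb E(x\zeta_a\zeta_l^2)=\frac12\operatorname{sgn}(l-a)$ for $l\in B_m$, and it is zero for all other $l\ne a$. The operator $R$ multiplies $e_l$ by $-\operatorname{sgn}(l-a)$. Hence
$$\|g\|^2=\frac bn\{1+o_P(1)\},\qquad\|h\|^2=\frac bn\{1+o_P(1)\},\qquad\langle g,Rh\rangle=-\frac1{2n}\sum_{l\in B_m}b_l+o_P\Big(\frac bn\Big).$$
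For small $\theta_0$, with probability tending to one,
$$-\langle g,(R+F)^{-1}h\rangle\ge\frac{cb}n,\qquad\|v\|^2\le\frac{Cb}{nu}\le C\theta^2\le1.\tag{9}$$

**Step 3: the statistic.** By (8),
$$\frac1n\sum_i(x_i-\bar x)\langle Y_i,\hat\psi_k\rangle=\omega\mu^{1/2}\Big\{\frac1n\sum_i(x_i-\bar x)\zeta_{ia}-\langle g,(R+F)^{-1}h\rangle\Big\}.$$
The first term in braces is $O_P(n^{-1/2})$. The left side differs from $\bar V_{1k}$, up to sign, by at most
$$\|\hat\phi_1-\phi_1\|(\hat\rho_k\operatorname{tr}\hat C_X)^{1/2}=O_P(\sqrt{\mu/n}).$$
Since $\|X\|\le C$, we also have $\hat\sigma_{1k}^2\vee\bar V_{1k}^2\le C\hat\rho_k\le C\mu$. With (9), this gives
$$|T_{1k}|\ge c\mu^{(1-\tau)/2}\{a\Lambda/\sqrt n-O_P(1)\}.$$
This is the first claim, because $\mu^{(1-\tau)/2}=a^{-s_2}\to0$.

**Step 4: the critical value.** Put $\nu=2/(1-\tau)$. Given the data, the $\nu$th moment of $\max|S^\star_{jk}|/\hat\sigma_{jk}^\tau$ is at most $C\sum_{j,k}\hat\sigma_{jk}^2$. Furthermore,
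$$\sum_{j,k}\hat\sigma_{jk}^2\le\frac1n\sum_i\|X_i-\bar X\|^2\|Y_i-\bar Y\|^2\le Ca_{m_0}^{1-\alpha}.$$
Markov's inequality gives the bound on $q^\star$. ∎

### S6 Proof of part 2 of Theorems 3.6 and 3.7, and of Corollary 3.8

Suppose that $\delta_{n,2}(p_2)\ge\delta>0$ along a subsequence. Then $d_2=\infty$, $s_2<1$ and $p_2^{1-s_2}\ge\delta\sqrt n/\log(en)$. Since $s_2>0$, it follows that $p_2/\sqrt n\to\infty$ along this subsequence.

For a small constant $\epsilon_1$, let $a=a_m$ be the largest power of 4 not exceeding $\epsilon_1p_2$. Take
$$w_m=\theta_0^{-2}\,\frac{a^2}n\log(n/a),$$
and let every other width have its maximal value. For small $\epsilon_1$ we have $w_m\le a/4$ and $\frac12\log(n/a)\le\Lambda\le\log(n/a)$. Hence $\theta\le\theta_0$, and also $w_m\to\infty$. Proposition 4.1 yields
$$\max_{j,k}|T_{jk}|\ge c\delta-o_P(1),$$
with $c$ independent of $m_0$.

Choose $m_0$ so large that the bound on $q^\star$ is below $c\delta/2$. Both tests then reject with probability tending to one along the subsequence. The laws used lie in a single class $\mathcal Q_K\subset\mathcal P_K$. This proves Theorem 3.7(2).

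It also proves Theorem 3.6(2) when $\delta_{n,2}(p_2)\not\to0$. The other case follows by exchanging $X$ and $Y$, since the tests and the classes $\mathcal P_K$ are symmetric in them.

For the corollary, $\delta_{n,r}(n)=n^{1/2-s_r}$ tends to zero exactly when $\tau<1-1/\alpha_r$. For bounded $p_r$, $\delta_{n,r}(p_r)$ always tends to zero. Parts 1 and 2 follow.

For part 3, take $w_m=a_m/4$ for all $m$, which defines a law not depending on $n$. Choose $a$ as above with $p_2=n$. Then $\theta^2=4(\log4)a/n\le\theta_0^2$ for small $\epsilon_1$, and Proposition 4.1 gives
$$\max_{j,k}|T_{jk}|\ge cn^{1/2-s_2}-o_P(1)\ge c-o_P(1).$$
A sufficiently large $m_0$ makes $q^\star<c/2$. ∎
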